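\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\Gm}{\Gamma}
\newcommand{\Sz}{\mathbf{S}_0}
\newcommand{\Vs}{\mathbf{V}}
\newcommand{\Hs}{\mathbf{H}}
\newcommand{\HG}{\mathbf{H}_{\Gamma}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Uad}{\mathcal{U}_{\mathrm{ad}}}
\newcommand{\Ureg}{\mathcal{U}_{\mathrm{reg}}}
\newcommand{\tr}{\operatorname{tr}}

\title{Optimal Control of the Landau--de Gennes Model\\
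with Truncated Bulk Potential: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Landau--de Gennes (LdG) model describes a nematic liquid crystal by a
tensor field $Q$. Surowiec and Walker proved that a tracking problem for the
$L^2$-gradient flow of the LdG energy has optimal body and boundary controls,
and they derived first-order optimality conditions. We give a short proof of
these results in their setting: a bounded Lipschitz domain in two or three
dimensions, weak anchoring, a bulk potential truncated to quadratic growth, an
$H^1$ initial state, positive control costs, and a nonempty closed convex set
of controls. The proof rests on one inequality, which bounds the linearization
error of the control-to-state map by the squared $L^4$ norm of the linearized
state. For weakly convergent controls it gives existence of a minimizer, and
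for strongly convergent controls it gives differentiability. Continuity of the
state in space-time is not needed. Consequently, the optimality conditions
hold without extra integrability of the controls or continuity of the initial
state. The same proof covers any elastic energy density that is a positive
definite quadratic form in $\nabla Q$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Liquid crystal devices work because the alignment of the molecules can be
steered, by applied fields or by treating the walls of the container
\cite{deGennes,Virga}. The Landau--de Gennes (LdG) theory records this
alignment in a symmetric, traceless tensor $Q$, and the $L^2$-gradient flow of
the LdG energy is a simple model of its relaxation. Choosing the field and the
wall treatment so as to produce a prescribed pattern is thus an optimal
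control problem for a semilinear parabolic system.

Surowiec and Walker \cite{SW} formulated this problem, with the bulk potential
truncated to quadratic growth. Their main result is that optimal controls
exist and satisfy a variational inequality involving an adjoint state
\cite[Thms.~4.1 and 5.3]{SW}. They construct the state by a Faedo--Galerkin
method, using a convex splitting and a chain of energy estimates. They pass to
the limit in the nonlinear equation twice with the Aubin--Lions lemma, once
for the Galerkin sequence and once for a minimizing sequence. Before
differentiating, they show by scalar parabolic regularity theory that the
state is continuous. That step needs a continuous initial state, controls with
extra integrability, and a single elastic constant.

The goal of this paper is a simpler proof of this result, including the
well-posedness and differentiability theorems behind it. Let $S$ be the
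control-to-state map, and let $\Xi$ solve the equation linearized at a control
$U$ in the direction $H$. We show that
\begin{equation}\label{eq:intro}
 \|S(U+H)-S(U)-\Xi\|_{\cW}\le c\,\|\Xi\|_{L^4}^2
 \qquad\text{for all } U \text{ and } H,
\end{equation}
where $\cW$ is the state space. The right-hand side involves only the solution
of a \emph{linear} problem. It tends to zero when $H\rightharpoonup0$ weakly,
which gives existence of optimal controls. It is $O(\|H\|^2)$, which gives
differentiability. Moreover, \eqref{eq:intro} is just the Lipschitz estimate
for the state equation, applied to $S(U+H)$ and $S(U)+\Xi$. That estimate
comes from an identity for a scalar ODE and one contraction argument, which
solves the state, linearized, and adjoint equations together. So we never pass
to a weak limit in the nonlinear equation, and we use no convex splitting,
Aubin--Lions lemma, implicit function theorem, or pointwise regularity theory.
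The three restrictions mentioned above disappear as a result.

Section~\ref{sec:lct} states the problem and discusses the origin of the
tools. Section~\ref{sec:wp} solves the forward problem.
Section~\ref{sec:exist} proves \eqref{eq:intro} and the existence of optimal
controls, and Section~\ref{sec:first} derives the optimality conditions.
Section~\ref{sec:concl} comments on the scope of the argument. Theorem numbers
in \cite{SW} and \cite{Nittka} refer to the arXiv versions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Liquid crystal theory}\label{sec:lct}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We recall the model and the control problem of \cite{SW}. The assumptions made
in this section are in force throughout.

\paragraph{Notation.}
Let $d\in\{2,3\}$, and let $\Om\subset\R^d$ be a bounded Lipschitz domain with
boundary $\Gm$ and outer normal $\nu$. Fix $T>0$ and put $\cC=\Om\times(0,T)$
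and $\cG=\Gm\times(0,T)$. The symmetric, traceless $d\times d$ matrices form a
Euclidean space $\Sz$ with $|Q|^2=\tr(Q^2)$. States, controls, and targets
take values in $\Sz$. We set
\[
 \Vs=H^1(\Om;\Sz),\qquad \Hs=L^2(\Om;\Sz),\qquad \HG=L^2(\Gm;\Sz),
\]
identify $\Vs\subset\Hs\subset\Vs^*$, and write $\langle\cdot,\cdot\rangle$
for the pairing of $\Vs^*$ with $\Vs$. Constants $c$ never depend on the
controls, the states, or the initial data.

\subsection{The Landau--de Gennes model}\label{ssec:ldg}

The usual bulk potential is the quartic
\[
 \widetilde\psi(Q)=a_0-\frac{a_2}{2}\tr(Q^2)-\frac{a_3}{3}\tr(Q^3)
 +\frac{a_4}{4}\bigl(\tr(Q^2)\bigr)^2,
\]
with material constants $a_i$. As in \cite[(2.7)]{SW}, it is replaced by
\[
 \psi(Q)=\rho(|Q|^2)\,\widetilde\psi(Q)+\bigl(1-\rho(|Q|^2)\bigr)a_4^2|Q|^2,
\]
where $\rho$ is a smooth cut-off, equal to $1$ on $[0,b_1]$ and to $0$ on
$[b_2,\infty)$, and $1\le b_1<b_2$. Given $\eta_{\mathrm{dw}}>0$, let
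$f:\Sz\to\Sz$ be the gradient of $\eta_{\mathrm{dw}}^{-2}\psi$ on $\Sz$. Then
$f(0)=0$, and $f'(Q)$ is symmetric because it is a Hessian. Since $f$ is
smooth, and linear outside a ball, $f'$ and $f''$ are bounded. Hence there is
an $\ell>0$ such that, for all $Q,P\in\Sz$,
\begin{equation}\label{eq:f}
 |f'(Q)P|\le\ell|P|,\qquad |f(Q+P)-f(Q)-f'(Q)P|\le\ell|P|^2 .
\end{equation}

The gradient flow of the one-constant LdG energy, with body force $U_\Om$ and
weak anchoring to $U_\Gm$, is
\begin{equation}\label{eq:state}
\begin{aligned}
 Q_t-\Delta Q+f(Q)&=\eta_\Om U_\Om &&\text{in }\cC,\\
 \partial_\nu Q+\eta_\Gm Q&=\eta_\Gm U_\Gm &&\text{on }\cG,\\
 Q(0)&=Q_0 &&\text{in }\Om.
\end{aligned}
\end{equation}
Here $\eta_\Om\in\R$, $\eta_\Gm>0$, and $Q_0\in\Vs$. The associated bilinear
form is
\[
 a(Y,P)=(\nabla Y,\nabla P)_{L^2(\Om)}+\eta_\Gm(Y,P)_{\HG}.
\]
By the trace and Poincar\'e--Friedrichs inequalities, $a$ is an inner product
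on $\Vs$ equivalent to the usual one, and we take $\|Y\|_{\Vs}^2=a(Y,Y)$.
Since $d\le3$, Rellich's theorem shows that $\Vs$ embeds compactly in
$L^4(\Om)$, and hence in $\Hs$.

\subsection{The optimal control problem}\label{ssec:ocp}

Controls $U=(U_\Om,U_\Gm)$ belong to the Hilbert space
\[
 \cU=L^2(\cC)\times H^1(0,T;\HG),
\]
and the admissible set $\Uad\subset\cU$ is nonempty, closed, and convex. For
instance, it may be given by pointwise bounds on $|U_\Om|$ and $|U_\Gm|$. Fix
targets $Z_{\cC}\in L^2(\cC)$, $Z_{\cG}\in L^2(\cG)$, $Z_T\in\Hs$ and weights
$\beta_{\cC},\beta_{\cG},\beta_T\ge0$, $\alpha_{\cC},\alpha_{\cG}>0$, and let
\begin{align*}
 J(Q,U)={}&\frac{\beta_{\cC}}2\|Q-Z_{\cC}\|_{L^2(\cC)}^2
 +\frac{\beta_{\cG}}2\|Q-Z_{\cG}\|_{L^2(\cG)}^2
 +\frac{\beta_T}2\|Q(T)-Z_T\|_{\Hs}^2\\
 &+\frac{\alpha_{\cC}}2\|U_\Om\|_{L^2(\cC)}^2
 +\frac{\alpha_{\cG}}2\|U_\Gm\|_{H^1(0,T;\HG)}^2 .
\end{align*}
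The problem is to
\begin{equation}\label{eq:ocp}
 \text{minimize } J(Q,U)\text{ over } U\in\Uad,
 \text{ where $Q$ solves \eqref{eq:state}.}
\end{equation}

There is a large literature on problems of this kind. The textbook treatment
\cite[Ch.~5]{Troeltzsch} of scalar semilinear equations works with bounded
states, and this is the route taken in \cite{SW}. Casas and Wachsmuth
\cite{CW} allow $L^2$ controls and nonlinearities of arbitrary growth, and
they prove that optimal controls are bounded before differentiating. Closer to
our setting, Kunisch and Priyasad \cite{KP} work in Hilbert spaces with $H^1$
initial data, for stabilization problems on $C^{1,1}$ domains. They treat weak
continuity and differentiability of the nonlinearity as separate hypotheses,
and they obtain existence by passing to the limit in the equation.

Our tools are classical. Section~\ref{sec:wp} uses separation of variables and
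the weighted norm of Bielecki \cite{Bielecki}, and the adjoint computation in
Section~\ref{sec:first} is the usual one \cite{Lions,Troeltzsch}. Estimating
an approximate solution by its residual is a standard device for ODEs. Ball,
Marsden, and Slemrod \cite{BMS} proved weak continuity for bilinear control
systems by bounding a difference of states by a term that is linear in the
difference of controls. An $L^4$ bound for the Taylor remainder already
appears in the proof of \cite[Thm.~5.1]{SW}, in terms of $S(U+H)-S(U)$. Our
contribution is to express the bound in terms of $\Xi$ instead, and to deduce
both existence and optimality conditions from it.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Well-posedness of the forward problem}\label{sec:wp}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The adjoint equation has rougher data than the state equation, so we use two
spaces of data and two spaces of solutions:
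\begin{align*}
 \cD_0&=L^2(\cC)\times L^2(\cG)\times\Hs, &
 \cX&=C([0,T];\Hs)\cap L^2(0,T;\Vs)\cap H^1(0,T;\Vs^*),\\
 \cD_1&=L^2(\cC)\times H^1(0,T;\HG)\times\Vs, &
 \cW&=C([0,T];\Vs)\cap H^1(0,T;\Hs).
\end{align*}
Let $N:\cC\times\Sz\to\Sz$ be measurable in $(x,t)$ and satisfy
\begin{equation}\label{eq:N}
 N(x,t,0)=0,\qquad |N(x,t,P)-N(x,t,\tilde P)|\le\ell|P-\tilde P|.
\end{equation}
We write $N(Y)$ for the function $N(x,t,Y(x,t))$. A \emph{solution with data}
$D=(F,G,Y_0)\in\cD_0$ is a function $Y\in\cX$ such that $Y(0)=Y_0$ and, for
a.e.\ $t$,
\begin{equation}\label{eq:weak}
 \langle Y_t,P\rangle+a(Y,P)+(N(Y),P)_{\Hs}=(F,P)_{\Hs}+(G,P)_{\HG}
 \qquad\text{for all }P\in\Vs.
\end{equation}
The weak form of \eqref{eq:state} is the case $N=f$,
$D=(\eta_\Om U_\Om,\eta_\Gm U_\Gm,Q_0)$.

\begin{remark}
Up to an equivalent norm, the state space of \cite{SW} is
$L^\infty(0,T;\Vs)\cap H^1(0,T;\Hs)$, which lies between $\cW$ and $\cX$. We
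prove existence and estimates in $\cW$ and uniqueness in $\cX$, so all of
these hold in that space too.
\end{remark}

\subsection{The linear problem}

The embedding $\Vs\subset\Hs$ is dense and compact. By the spectral theorem,
$\Hs$ has an orthonormal basis $\{E_k\}\subset\Vs$ with
$a(E_k,P)=\lambda_k(E_k,P)_{\Hs}$ for all $P\in\Vs$, where
$0<\lambda_1\le\lambda_2\le\cdots$. It is also an orthogonal basis of $\Vs$
and of $\Vs^*$, and in terms of $y_k=\langle Y,E_k\rangle$,
\begin{equation}\label{eq:norms}
 \|Y\|_{\Vs}^2=\sum_k\lambda_ky_k^2,\qquad
 \|Y\|_{\Hs}^2=\sum_ky_k^2,\qquad
 \|Y\|_{\Vs^*}^2=\sum_k\lambda_k^{-1}y_k^2 .
\end{equation}

\begin{lemma}\label{lem:linear}
For $N=0$ and $D\in\cD_0$, problem \eqref{eq:weak} has a unique solution $LD$.
The linear operator $L$ is bounded from $\cD_0$ to $\cX$ and from $\cD_1$ to
$\cW$. Moreover, $KF:=L(F,0,0)$ satisfies
\begin{equation}\label{eq:volterra}
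 \|(KF)(t)\|_{\Hs}^2\le\frac1{\lambda_1}\int_0^t\|F(s)\|_{\Hs}^2\,ds,
 \qquad 0\le t\le T.
\end{equation}
\end{lemma}

\begin{proof}
The right-hand side of \eqref{eq:weak} defines $\Phi\in L^2(0,T;\Vs^*)$, of
norm at most $c\|D\|_{\cD_0}$ by the trace inequality. Put
$\phi_k=\langle\Phi,E_k\rangle$. A function $Y\in\cX$ is a solution if and
only if its coefficients satisfy
\[
 y_k'+\lambda_ky_k=\phi_k,\qquad y_k(0)=(Y_0,E_k)_{\Hs}.
\]
These ODEs determine $y_k\in H^1(0,T)$, which proves uniqueness. Squaring the
ODE and integrating gives
\begin{equation}\label{eq:ode}
 \lambda_ky_k(t)^2+\int_0^t\bigl((y_k')^2+\lambda_k^2y_k^2\bigr)\,ds
 =\lambda_ky_k(0)^2+\int_0^t\phi_k^2\,ds .
\end{equation}
Divide by $\lambda_k$ and sum over $m\le k\le n$. By \eqref{eq:norms}, the
function $\Sigma=\sum_{k=m}^ny_kE_k$ satisfies
\[
 \|\Sigma(t)\|_{\Hs}^2
 +\int_0^t\bigl(\|\Sigma_t\|_{\Vs^*}^2+\|\Sigma\|_{\Vs}^2\bigr)\,ds
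 =\sum_{k=m}^n\Bigl(y_k(0)^2+\frac1{\lambda_k}\int_0^t\phi_k^2\,ds\Bigr).
\]
The terms on the right are largest at $t=T$, where their sum over all $k$ is
$\|Y_0\|_{\Hs}^2+\|\Phi\|_{L^2(0,T;\Vs^*)}^2$. Hence $\sum_ky_kE_k$ converges
in $\cX$, and its sum is a solution. Taking $m=1$ and $n\to\infty$ gives
$\|LD\|_{\cX}\le c\|D\|_{\cD_0}$ and \eqref{eq:volterra}.

Now let $D\in\cD_1$. If $G=0$, sum \eqref{eq:ode} without dividing. At $t=T$
the right-hand sides add up to $\|Y_0\|_{\Vs}^2+\|F\|_{L^2(\cC)}^2$, so the
series converges in $\cW$ and $\|LD\|_{\cW}\le c\|D\|_{\cD_1}$. For general
$G$, let $B:\HG\to\Vs$ be the bounded linear operator defined by
$a(Bg,P)=(g,P)_{\HG}$ for all $P\in\Vs$. Then
$BG\in H^1(0,T;\Vs)\hookrightarrow\cW$, and substitution in \eqref{eq:weak}
shows that
\[
 L(F,G,Y_0)=BG+L\bigl(F-BG_t,\,0,\,Y_0-BG(0)\bigr).
\]
This reduces the claim to the case $G=0$.
\end{proof}

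\subsection{Existence, uniqueness, and a Lipschitz bound}

\begin{theorem}\label{thm:wp}
Let $N$ satisfy \eqref{eq:N}. For each $D\in\cD_0$, problem \eqref{eq:weak}
has a unique solution $Y\in\cX$. If $D\in\cD_1$, then $Y\in\cW$. Solutions
$Y,\tilde Y$ with data $D,\tilde D\in\cD_1$ satisfy
\begin{equation}\label{eq:lip}
 \|Y-\tilde Y\|_{\cW}\le c\,\|D-\tilde D\|_{\cD_1},
\end{equation}
where $c$ depends on $N$ only through $\ell$. In particular,
$\|Y\|_{\cW}\le c\|D\|_{\cD_1}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:linear}, the solutions are exactly the functions
$Y\in C([0,T];\Hs)$ with
\begin{equation}\label{eq:fixed}
 Y=LD-KN(Y),
\end{equation}
and such a function lies in $\cW$ if $D\in\cD_1$. Give $C([0,T];\Hs)$ the
equivalent norm $\|Y\|_\mu=\max_te^{-\mu t}\|Y(t)\|_{\Hs}$, where
$\mu=2\ell^2/\lambda_1$. For any $Y,\tilde Y$ in this space,
\eqref{eq:volterra} and \eqref{eq:N} give
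\[
 e^{-2\mu t}\bigl\|\bigl(KN(Y)-KN(\tilde Y)\bigr)(t)\bigr\|_{\Hs}^2
 \le\frac{\ell^2}{\lambda_1}\|Y-\tilde Y\|_\mu^2\int_0^te^{-2\mu(t-s)}\,ds
 \le\frac14\|Y-\tilde Y\|_\mu^2 .
\]
Thus the right-hand side of \eqref{eq:fixed} is a contraction with constant
$1/2$, and it has a unique fixed point. Subtracting \eqref{eq:fixed} for $D$
and $\tilde D$ gives first
\[
 \|Y-\tilde Y\|_\mu\le2\|L(D-\tilde D)\|_\mu\le c\|D-\tilde D\|_{\cD_1},
\]
and then, since $K$ is bounded from $L^2(\cC)$ to $\cW$,
\[
 \|Y-\tilde Y\|_{\cW}
 \le c\|D-\tilde D\|_{\cD_1}+c\,\ell\,\|Y-\tilde Y\|_{L^2(\cC)}
 \le c\|D-\tilde D\|_{\cD_1}.
\]
For the last assertion take $\tilde D=0$, so that $\tilde Y=0$.
\end{proof}

With $N=f$, this contains \cite[Thms.~3.2 and 3.9, and (3.12)]{SW}. The
continuity result \cite[Thm.~3.11]{SW} plays no role below; for completeness,
we recover it in Appendix~\ref{app:cont}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
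\section{Existence of optimal controls}\label{sec:exist}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $S:\cU\to\cW$ map a control to the solution of \eqref{eq:state}, and put
$\cJ(U)=J(S(U),U)$. For $Q=S(U)$ and $H=(H_\Om,H_\Gm)\in\cU$, the linearized
problem is
\begin{equation}\label{eq:lin}
 \Xi_t-\Delta\Xi+f'(Q)\Xi=\eta_\Om H_\Om\ \text{ in }\cC,\qquad
 \partial_\nu\Xi+\eta_\Gm\Xi=\eta_\Gm H_\Gm\ \text{ on }\cG,\qquad
 \Xi(0)=0.
\end{equation}
By \eqref{eq:f}, Theorem~\ref{thm:wp} applies with $N(x,t,P)=f'(Q(x,t))P$. So
\eqref{eq:lin} has a unique weak solution $\Xi=:\Lambda_UH$. It is linear in
$H$ by uniqueness, and
\begin{equation}\label{eq:linbound}
 \|\Lambda_UH\|_{\cW}\le c\,\|H\|_{\cU}.
\end{equation}

\begin{lemma}\label{lem:key}
For all $U,H\in\cU$,
\begin{equation}\label{eq:key}
 \|S(U+H)-S(U)-\Lambda_UH\|_{\cW}\le c\,\|\Lambda_UH\|_{L^4(\cC)}^2 .
\end{equation}
\end{lemma}

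\begin{proof}
Put $Q=S(U)$, $\Xi=\Lambda_UH$, and $M=f(Q+\Xi)-f(Q)-f'(Q)\Xi$. By
\eqref{eq:f}, $\|M\|_{L^2(\cC)}\le\ell\|\Xi\|_{L^4(\cC)}^2$, which is finite
because $\cW\hookrightarrow L^4(\cC)$. Adding the equations for $Q$ and $\Xi$
shows that $Q+\Xi$ solves \eqref{eq:weak} with $N=f$ and data
\[
 \bigl(\eta_\Om(U_\Om+H_\Om)+M,\ \eta_\Gm(U_\Gm+H_\Gm),\ Q_0\bigr).
\]
These differ from the data of $S(U+H)$ by $(M,0,0)$. Now apply \eqref{eq:lip}.
\end{proof}

\begin{theorem}\label{thm:exist}
Under the assumptions of Section~\ref{sec:lct}, problem \eqref{eq:ocp} has a
solution.
\end{theorem}

\begin{proof}
Since $\alpha_{\cC},\alpha_{\cG}>0$, a minimizing sequence
$\{U_n\}\subset\Uad$ is bounded in $\cU$. After passing to a subsequence,
$U_n\rightharpoonup\bar U$, and $\bar U\in\Uad$ because $\Uad$ is closed and
convex.

Put $\Xi_n=\Lambda_{\bar U}(U_n-\bar U)$. By \eqref{eq:linbound}, this
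sequence is bounded in $\cW$ and tends to zero weakly in $\cW$. For each $t$,
evaluation at $t$ is a bounded linear map from $\cW$ to $\Vs$. So
$\Xi_n(t)\rightharpoonup0$ in $\Vs$, and $\|\Xi_n(t)\|_{L^4(\Om)}\to0$ by
Rellich's theorem. These norms are bounded uniformly in $n$ and $t$, so
$\|\Xi_n\|_{L^4(\cC)}\to0$ by dominated convergence.

Now \eqref{eq:key} gives $S(U_n)-S(\bar U)-\Xi_n\to0$ in $\cW$, and therefore
$S(U_n)\rightharpoonup S(\bar U)$ in $\cW$. The functional $J$ is convex and
continuous on $\cW\times\cU$, hence weakly lower semicontinuous. Thus
$\cJ(\bar U)\le\liminf_n\cJ(U_n)=\inf_{\Uad}\cJ$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The adjoint equation and first-order optimality conditions}
\label{sec:first}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Differentiability follows from the same inequality.

\begin{theorem}\label{thm:diff}
Under the assumptions of Section~\ref{sec:lct}, the map $S:\cU\to\cW$ is
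Fr\'echet differentiable, and $S'(U)H$ is the solution $\Lambda_UH$ of
\eqref{eq:lin}.
\end{theorem}

\begin{proof}
By \eqref{eq:linbound} and the embedding $\cW\hookrightarrow L^4(\cC)$, the
right-hand side of \eqref{eq:key} is at most $c\|H\|_{\cU}^2$.
\end{proof}

\begin{corollary}\label{cor:grad}
Let $U\in\cU$ and $Q=S(U)$. The adjoint problem
\begin{equation}\label{eq:adj}
\begin{aligned}
 -R_t-\Delta R+f'(Q)R&=\beta_{\cC}(Q-Z_{\cC})&&\text{in }\cC,\\
 \partial_\nu R+\eta_\Gm R&=\beta_{\cG}(Q-Z_{\cG})&&\text{on }\cG,\\
 R(T)&=\beta_T(Q(T)-Z_T)&&\text{in }\Om
\end{aligned}
\end{equation}
has a unique weak solution $R\in\cX$. The functional $\cJ$ is Fr\'echet
differentiable on $\cU$, and
\begin{equation}\label{eq:grad}
 \cJ'(U)H=(\eta_\Om R+\alpha_{\cC}U_\Om,H_\Om)_{L^2(\cC)}
 +\eta_\Gm(R,H_\Gm)_{L^2(\cG)}
 +\alpha_{\cG}(U_\Gm,H_\Gm)_{H^1(0,T;\HG)} .
\end{equation}
\end{corollary}

\begin{proof}
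After the change of variable $t\mapsto T-t$, the weak form of \eqref{eq:adj}
is \eqref{eq:weak} with $N(x,t,P)=f'(Q(x,T-t))P$ and data in $\cD_0$. So
Theorem~\ref{thm:wp} gives a unique $R$. By Theorem~\ref{thm:diff} and the
chain rule, $\cJ$ is Fr\'echet differentiable and, with $\Xi=\Lambda_UH$,
\begin{equation}\label{eq:chain}
\begin{aligned}
 \cJ'(U)H={}&\beta_{\cC}(Q-Z_{\cC},\Xi)_{L^2(\cC)}
 +\beta_{\cG}(Q-Z_{\cG},\Xi)_{L^2(\cG)}
 +\beta_T(Q(T)-Z_T,\Xi(T))_{\Hs}\\
 &+\alpha_{\cC}(U_\Om,H_\Om)_{L^2(\cC)}
 +\alpha_{\cG}(U_\Gm,H_\Gm)_{H^1(0,T;\HG)} .
\end{aligned}
\end{equation}
Since $\Xi(0)=0$, the third term equals
\[
 (R(T),\Xi(T))_{\Hs}
 =\int_0^T\bigl(\langle\Xi_t,R\rangle+\langle R_t,\Xi\rangle\bigr)\,dt .
\]
(This is the product rule for the $k$th coefficients, summed over $k$. The
sums converge absolutely by \eqref{eq:norms} and the Cauchy--Schwarz
inequality.) Test \eqref{eq:lin} with $R(t)$ and \eqref{eq:adj} with $\Xi(t)$,
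and subtract. The terms containing $a$ and $f'(Q)$ cancel by symmetry, so the
integral equals
\[
 \eta_\Om(H_\Om,R)_{L^2(\cC)}+\eta_\Gm(H_\Gm,R)_{L^2(\cG)}
 -\beta_{\cC}(Q-Z_{\cC},\Xi)_{L^2(\cC)}
 -\beta_{\cG}(Q-Z_{\cG},\Xi)_{L^2(\cG)} .
\]
Inserting this in \eqref{eq:chain} gives \eqref{eq:grad}.
\end{proof}

\begin{theorem}\label{thm:vi}
Under the assumptions of Section~\ref{sec:lct}, let $\bar U\in\Uad$ be a local
or global solution of \eqref{eq:ocp}, and let $R$ solve \eqref{eq:adj} with
$Q=S(\bar U)$. Then, for every $U\in\Uad$,
\begin{multline*}
 (\eta_\Om R+\alpha_{\cC}\bar U_\Om,\,U_\Om-\bar U_\Om)_{L^2(\cC)}
 +\eta_\Gm(R,\,U_\Gm-\bar U_\Gm)_{L^2(\cG)}\\
 +\alpha_{\cG}(\bar U_\Gm,\,U_\Gm-\bar U_\Gm)_{H^1(0,T;\HG)}\ge0 .
\end{multline*}
\end{theorem}

\begin{proof}
As $\Uad$ is convex, $\cJ(\bar U+\tau(U-\bar U))-\cJ(\bar U)\ge0$ for small
$\tau>0$. Divide by $\tau$, let $\tau\to0$, and use \eqref{eq:grad}.
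\end{proof}

\begin{remark}
Theorem~\ref{thm:exist} is \cite[Thm.~4.1]{SW}. The counterparts of the three
results of this section are \cite[Thm.~5.1, Cor.~5.2, Thm.~5.3]{SW}. Those
assume in addition that $Q_0\in C(\overline\Om)$ and that the controls,
including the optimal one, lie in $\Ureg=\cU\cap(L^r(\cC)\times L^s(\cG))$
with $r\in(5/2,6]$ and $s>4$. Since $\Ureg$ embeds continuously in $\cU$, they
follow from ours by restriction.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:concl}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For the truncated LdG model, existence of optimal controls and the optimality
conditions both follow from the Lipschitz estimate \eqref{eq:lip}, by way of
\eqref{eq:key}.

The only property of $a$ used in Sections~\ref{sec:wp}--\ref{sec:first} is
that it is an equivalent inner product on $\Vs$. This remains true if
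$|\nabla Q|^2$ is replaced by any positive definite quadratic form in
$\nabla Q$. All results of those sections therefore hold, in weak form and
with the same proofs, for such energies, even though they couple the
components of $Q$. Several elastic constants are named in \cite[Sec.~8]{SW} as
a remaining challenge, because the continuity argument given there may not
extend to them. We do not prove continuity in that case; the control problem
\eqref{eq:ocp} does not require it.

The truncation of the bulk potential is used in \eqref{eq:f}. As in \cite{SW},
the untruncated quartic is not covered.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Continuity of the state}\label{app:cont}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Nothing above depends on this appendix. It concerns the one-constant model and
follows the argument of \cite[Thm.~3.11]{SW}, for which we claim no
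simplification. Like that argument, it quotes a theorem on linear scalar
equations, here in the form of \cite[Thms.~3.2 and 3.3]{Nittka}. Let
$1+d/2<r<\infty$ and $d+1<s<\infty$, and let $h\in L^r(\cC)$, $g\in L^s(\cG)$,
and $y_0\in C(\overline\Om)$ be real-valued. Then the weak solution of
$y_t-\Delta y=h$, $\partial_\nu y+\eta_\Gm y=g$, $y(0)=y_0$ is continuous on
$\overline{\cC}$, and
\[
 \|y\|_{C(\overline{\cC})}\le c\bigl(\|h\|_{L^r(\cC)}+\|g\|_{L^s(\cG)}
 +\|y_0\|_{C(\overline\Om)}\bigr).
\]

\begin{corollary}
Let $1+d/2<r\le6$ and $s>d+1$. If $Q_0\in\Vs\cap C(\overline\Om)$ and
$U\in\cU\cap(L^r(\cC)\times L^s(\cG))$, then $Q=S(U)$ is continuous on
$\overline{\cC}$, and
\[
 \|Q\|_{C(\overline{\cC})}\le c\bigl(\|Q_0\|_{\Vs}+\|Q_0\|_{C(\overline\Om)}
 +\|U\|_{\cU}+\|U_\Om\|_{L^r(\cC)}+\|U_\Gm\|_{L^s(\cG)}\bigr).
\]
\end{corollary}

\begin{proof}
We may assume $s<\infty$. Since $|f(Q)|\le\ell|Q|$ and
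$\Vs\hookrightarrow L^6(\Om)$, Theorem~\ref{thm:wp} gives
$\|f(Q)\|_{L^r(\cC)}\le c\|Q\|_{\cW}\le c(\|U\|_{\cU}+\|Q_0\|_{\Vs})$. In an
orthonormal basis of $\Sz$, each component of $Q$ solves the scalar problem,
with $h$, $g$, $y_0$ the corresponding components of $\eta_\Om U_\Om-f(Q)$,
$\eta_\Gm U_\Gm$, $Q_0$. Apply the quoted theorem to each component.
\end{proof}

\begin{thebibliography}{10}

\bibitem{BMS}
J.~M. Ball, J.~E. Marsden, and M.~Slemrod,
\emph{Controllability for distributed bilinear systems},
SIAM J. Control Optim., 20 (1982), pp.~575--597.

\bibitem{Bielecki}
A.~Bielecki,
\emph{Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la
th\'eorie des \'equations diff\'erentielles ordinaires},
Bull. Acad. Polon. Sci. Cl. III, 4 (1956), pp.~261--264.

\bibitem{CW}
E.~Casas and D.~Wachsmuth,
\emph{A note on existence of solutions to control problems of semilinear
partial differential equations}, arXiv:2203.12996, 2022.

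\bibitem{deGennes}
P.~G. de~Gennes and J.~Prost,
\emph{The Physics of Liquid Crystals}, 2nd ed., Oxford University Press, 1993.

\bibitem{KP}
K.~Kunisch and B.~Priyasad,
\emph{Differentiability of the value function on $H^1(\Omega)$ of semilinear
parabolic infinite time horizon optimal control problems under control
constraints}, arXiv:2311.15374, 2023.

\bibitem{Lions}
J.-L. Lions,
\emph{Optimal Control of Systems Governed by Partial Differential Equations},
Springer, 1971.

\bibitem{Nittka}
R.~Nittka,
\emph{Inhomogeneous parabolic Neumann problems},
Czechoslovak Math. J., 64 (2014), pp.~703--742; arXiv:1108.6227.

\bibitem{SW}
T.~M. Surowiec and S.~W. Walker,
\emph{Optimal control of the Landau--de Gennes model of nematic liquid
crystals}, SIAM J. Control Optim., 61 (2023); arXiv:2304.06421.

\bibitem{Troeltzsch}
F.~Tr\"oltzsch,
\emph{Optimal Control of Partial Differential Equations: Theory, Methods and
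Applications}, Grad. Stud. Math. 112, American Mathematical Society, 2010.

\bibitem{Virga}
E.~G. Virga,
\emph{Variational Theories for Liquid Crystals}, Chapman \& Hall, 1994.

\end{thebibliography}

\end{document}
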